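# On Mode Climbing and the Shape of the Window

Claude

*Autonomous unpublished manuscript*

Mode climbing, or mean shift, repeatedly moves a point to the mean of the data in a window around it. We show that in $\mathbb R^p$, $p\ge2$, the shape of the window can decide whether this method finds a mode. Consider symmetric unimodal weight functions with bounded support, and bandwidths $\gamma\to0$ with $n\gamma^{p+2}/\log n\to\infty$. Then mode climbing is consistent for all log-concave densities if and only if the weight function is elliptical. For every other weight function, including the cube, there is a log-concave density on which all population paths run downhill to infinity at all small bandwidths. Moreover, a uniformly small Lipschitz perturbation of any smooth positive density can make sample paths circle forever near a prescribed smooth loop. Smooth densities are affected as well. For flat non-ellipsoidal windows, a nondegenerate mode and $n\gamma^{p+4}/\log n\to\infty$, and under a genericity condition if $p\ge3$, a stopping rule with tolerance $\tau_n$ is met with probability tending to one if and only if $n\gamma^{p+1}\tau_n\to\infty$. For such windows of fixed size and normal data, with probability bounded away from zero, no path started in a given bounded set ever comes to rest.

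AMS subject classifications: 62G07, 62G20, 62H30.

Key words and phrases: consistency, elliptical symmetry, local mean, log-concave density, mean shift, mode estimation, product kernel, stopping rule.

## 1. INTRODUCTION

The mean of the data in a small window, taken relative to the center of the window and rescaled, estimates the gradient of the log density. Müller and Yan [13] obtained this as a first case of their theory of local moments. They proposed to find modes by moving a square window repeatedly to the mean of the data it contains. The iteration goes back to Fukunaga and Hostetler [10] and to Fwu, Tapia and Thompson [11]. Rectangular windows are also used in object tracking (Bradski [4]), and products of kernels in image segmentation (Comaniciu and Meer [7]). In the limit theory of local moments the choice of weights affects only constants, and one might expect it to matter just as little for the iteration.

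Existing convergence results concern radial weights, for which the iteration increases a kernel density estimate (Cheng [6]). Huang, Fu and Sidiropoulos [12] prove finite termination for balls, and Yamasaki and Tanaka [17] prove convergence for a large class of radial kernels. Consistency is known for smooth densities with nondegenerate critical points (Arias-Castro, Mason and Pelletier [1]; Arias-Castro and Qiao [2]). Razakarivony and Barrau [14] allow other distances, but change the update so that ascent is retained.

Our main result is that, among symmetric unimodal weights with bounded support, the elliptical ones are exactly those for which mode climbing is consistent for all log-concave densities. The sufficiency requires no smoothness of the density. The necessity comes from a drift along sharp ridges, which does not vanish relative to the gradient as the window shrinks. For flat non-ellipsoidal windows, sampling noise produces a related effect even when the density is smooth. This leads to a sharp answer to the question of how small the tolerance in the stopping rule of [13] may be.

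Population paths are studied in Section 2 and sample paths in Section 3. Stopping rules for smooth densities are the subject of Section 4. All proofs are in Section 5.

## 2. POPULATION PATHS

Let $p\ge2$. We make the following assumption on the weight function.

(A1) $k$ is an even, bounded probability density on $\mathbb R^p$ with bounded support. For $0<t<\sup k$, the set $\{k\ge t\}$ is compact and convex with nonempty interior.

We call $k$ *elliptical* if these sets are concentric homothetic ellipsoids. A *flat window* is the case $k=1_K/|K|$, where $K$ is a symmetric convex body. The window of [13] is the cube. Products of even log-concave kernels on $[-1,1]$ satisfy (A1) and are never elliptical.

Let $U$ have density $k$. The iteration commutes with linear maps, so we choose coordinates in which $EUU^T=I$. Then $k$ is elliptical if and only if the law of $U$ is rotation invariant. For a density $f$ and a bandwidth $\gamma>0$, put

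$$T_\gamma z=z+\gamma\,\frac{E[Uf(z+\gamma U)]}{Ef(z+\gamma U)}.\tag{2.1}$$

A *population path* is a sequence $z_{t+1}=T_\gamma z_t$. Define

$$W(a,y)=E\big[U\,|y+a\cdot U|\big],\qquad a\in\mathbb R^p,\ y\in\mathbb R .$$

**LEMMA 2.1.** *Assume (A1). If $\log f$ is Lipschitz, then uniformly in $z$, as $\gamma\to0$,*

$$T_\gamma z-z=\gamma E[U\log f(z+\gamma U)]+O(\gamma^3).\tag{2.2}$$

*If $\log f=\ell-M|d|$ near a compact set, with continuously differentiable functions $\ell,M,d$, then uniformly on that set*

$$\gamma^{-2}(T_\gamma z-z)=\nabla\ell-|d|\nabla M-M\,W(\nabla d,d/\gamma)+o(1).\tag{2.3}$$

For $M=0$ we recover the relation between the local mean and $\nabla\log f$ in [13]. For $M>0$ the density has a crease along $\{d=0\}$, and paths can slide along it, as in the theory of discontinuous differential equations (Filippov [9]). If $k$ is elliptical, then $W(a,y)$ is parallel to $a$, so the last term only acts across the crease. Otherwise it can also push along the crease, and it can overcome the gradient.

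**THEOREM 2.1.** *Assume (A1), and let $k$ not be elliptical. There are a log-concave density $f$ with a unique mode, a unit vector $e$ and constants $c,\gamma_0>0$ such that for every $\gamma\le\gamma_0$:*

(i) *$|T_\gamma z-z|\ge c\gamma^2$ for all $z\in\mathbb R^p$;*

(ii) *every population path satisfies $e\cdot(z_{t+1}-z_t)\ge c\gamma^2$ for all large $t$.*

*For each single $\gamma\le\gamma_0$, the density can be chosen real analytic.*

Thus every path escapes to infinity, including the path started at the mode.

The effect is easy to compute for the square $[-1,1]^2$, which we leave unnormalized here. Put $\xi_1(x)=x_1+2x_2$ and $\xi_2(x)=2x_1-x_2$, and let

$$f\propto\exp\{-\max(\xi_1,-4\xi_1)-|\xi_2|/10\}.$$

Integration over the triangle $\{\xi_1>1\}$ gives $E[U(\xi_1(U)-1)_+]=(2,3)^T/24$. Inserting this into (2.2) shows that at points with $\xi_1=\gamma$ and $\xi_2\ge3\gamma$, one step leaves $\xi_1$ unchanged and increases $\xi_2$ by $\gamma^2/24$, up to $O(\gamma^3)$. The path moves down the ridge, away from the mode at $0$.

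## 3. SAMPLE PATHS

Let $X_1,\dots,X_n$ be independent with density $f$, and put

$$\hat Tz=\sum_{i=1}^nX_i\,k\Big(\frac{X_i-z}{\gamma}\Big)\Big/\sum_{i=1}^nk\Big(\frac{X_i-z}{\gamma}\Big),$$

with $\hat Tz=z$ if the denominator is zero. A *sample path* is a sequence $\hat z_{t+1}=\hat T\hat z_t$. Up to the logarithm, the following is the usual condition for consistency of the local sample mean.

(A2) $\gamma=\gamma_n\to0$ and $n\gamma^{p+2}/\log n\to\infty$.

We take log-concave densities to be upper semicontinuous, and write $\mathcal M$ for the set of modes.

**THEOREM 3.1.** *Under (A1) and (A2), the following are equivalent.*

(a) *The weight function is elliptical.*

(b) *For every log-concave density $f$ and every starting point in the interior of its support,*

$$\limsup_{t\to\infty}\operatorname{dist}(\hat z_t,\mathcal M)\xrightarrow{p}0\qquad\text{as }n\to\infty .$$

*If (a) fails, let $f$ be the density in Theorem 2.1 and let $\mathcal C$ be any compact set. With probability tending to one, every step from a point of $\mathcal C$ has length at least $c\gamma^2$, and no sample path remains in $\mathcal C$ from some time on.*

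The failure is therefore not repaired by another choice of starting point, or of bandwidth within (A2). Without log-concavity, paths can be led along an arbitrary loop.

**THEOREM 3.2.** *Assume (A1) and (A2), and let $k$ not be elliptical. Let $f_0$ be a positive continuously differentiable density, $\Gamma$ a smooth oriented simple closed curve, and $\varepsilon>0$. There are a locally Lipschitz density $f$ with $\sup|\log(f/f_0)|\le\varepsilon$ and a tubular neighborhood $\Theta$ of a slightly rotated copy of $\Gamma$, lying within $\varepsilon$ of $\Gamma$, with the following property. With probability tending to one, every sample path that enters $\Theta$ stays there and travels around $\Theta$ infinitely often, in the given direction.*

Neither $f$ nor $\Theta$ depends on $n$. For example, a density within one percent of the normal can carry paths from near the center far into the tails and back, indefinitely. For elliptical weights, (5.3) and (5.5) below show that a continuous density drops by at most $o_p(1)$ along sample paths in a compact set.

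## 4. STOPPING RULES FOR SMOOTH DENSITIES

In this section $k=1_K/|K|$ is a flat window. The algorithm in [13] stops when the step is zero or small. If $K$ is an ellipsoid, a zero step always occurs after finitely many iterations [12].

### 4.1. *Shrinking Windows*

We use the following conditions.

(A3) $f$ is positive and twice continuously differentiable, with a local mode $z^*$ at which $D=\nabla^2\log f(z^*)$ is negative definite. The path starts at a fixed $z_0\ne z^*$ whose flow line under $\nabla\log f$ converges to $z^*$. Also, $\gamma\to0$ and $n\gamma^{p+4}/\log n\to\infty$.

(A4) Either $p=2$, or the largest eigenvalue of $D$ is simple and the flow line arrives tangent to the corresponding eigenvector.

The bandwidth $\gamma\asymp n^{-1/(p+6)}$ recommended for local means in [13] satisfies (A3). When the eigenvalue is simple, (A4) excludes only a hypersurface of starting points.

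**THEOREM 4.1.** *Assume (A3).*

(a) *For every flat window, $\limsup_{t\to\infty}|\hat z_{t+1}-\hat z_t|=O_p\big(1/(n\gamma^{p+1})\big)$.*

(b) *If $K$ is not an ellipsoid and (A4) holds, then for every $H>0$,*

$$\liminf_{n\to\infty}P\Big(\inf_{t\ge0}|\hat z_{t+1}-\hat z_t|\ge\frac{H}{n\gamma^{p+1}}\Big)>0 .$$

This gives the following criterion at once.

**COROLLARY 4.1.** *Assume (A3) and (A4), and let $\tau_n\ge0$. The probability that $|\hat z_{t+1}-\hat z_t|\le\tau_n$ for some $t$ tends to one if and only if $K$ is an ellipsoid or $n\gamma^{p+1}\tau_n\to\infty$.*

The threshold $1/(n\gamma^{p+1})$ is of smaller order than the sampling error $\gamma(n\gamma^p)^{-1/2}$ of one step. For smooth densities there is thus room for a safe tolerance between the two.

### 4.2. *Fixed Windows*

When $\gamma$ is fixed, there may be no point near the mode at which a path could rest.

**THEOREM 4.2.** *Let $K$ not be an ellipsoid, let $\gamma$ be fixed, and let $f$ be positive and continuously differentiable. Suppose that $z^*$ is the only fixed point of $T_\gamma$ in a compact set $\mathcal C$, and that the Jacobian $T_\gamma'(z^*)$ has no eigenvalue in $[1,\infty)$. Then*

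$$\liminf_{n\to\infty}P(\hat T\text{ has no fixed point in }\mathcal C)>0 .$$

The eigenvalue condition holds at every linearly stable fixed point.

**COROLLARY 4.2.** *Let $K$ not be an ellipsoid, let $\gamma$ be fixed, and let $f$ be a nondegenerate normal density. For any bounded set of starting points, with probability bounded away from zero as $n\to\infty$, all sample paths from this set end in cycles of length at least two.*

This includes the setting of the numerical example in [13], a bivariate normal density with a square window and $\gamma=2$. Our lower bounds on these probabilities are not explicit and may be small. We do not know whether, under (A3) and (A4), the probability of never taking a zero step tends to one for non-ellipsoidal windows.

## 5. PROOFS AND AUXILIARY RESULTS

Positive constants $c,C$ may change from line to line and do not depend on $n$.

### 5.1. *Proof of Lemma* 2.1

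Put $R=\log f(z+\gamma U)-\log f(z)=O(\gamma)$. Then $E[Ue^R]=E[UR]+O(\gamma^2)$ and $Ee^R=1+O(\gamma)$, which gives (2.2). In the second case, uniformly,

$$R=\gamma\nabla\ell\cdot U-\gamma|d|\,\nabla M\cdot U-M\big(|d+\gamma\nabla d\cdot U|-|d|\big)+o(\gamma).$$

Now use $EU=0$ and $EUU^T=I$.

### 5.2. *Proof of Theorem* 2.1

The function $W$ is continuously differentiable, odd in each argument, and Lipschitz in $a$ uniformly in $y$. For a unit vector $a$, let $h_a$ be the upper endpoint of the support of $a\cdot U$, and put $\phi_a(y)=a\cdot W(a,y)$. Then $|W(a,y)|\le1$, and $W(a,y)=\pm a$ for $\pm y\ge h_a$. By symmetry,

$$\phi_a'(y)=E\big[|a\cdot U|\,1\{|a\cdot U|>|y|\}\big].$$

So $\phi_a$ increases strictly from $-1$ to $1$ on $[-h_a,h_a]$ and is constant on either side.

Call a unit vector $e$ *good* if $e\cdot W(a,y)<0$ for some unit vector $a\perp e$ and some $y$. Necessarily $|y|<h_a$. The next lemma is a variant of Eaton's [8] characterization of spherical distributions.

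**LEMMA 5.1.** *If $k$ is not elliptical, the good vectors form an open dense subset of the sphere.*

*Proof.* Openness follows from continuity. Suppose that $e$ is not good, and let $a\perp e$ be a unit vector. By oddness, $e\cdot W(a,\cdot)\equiv0$. Differentiating twice in $y$ in the sense of distributions gives $E[e\cdot U\mid a\cdot U]=0$. Hence the characteristic function $\varphi$ of $U$ satisfies $e\cdot\nabla\varphi(\xi)=0$ for all $\xi\perp e$.

If this holds for an open set of directions, the real analytic function

$$(e,\xi)\mapsto e\cdot\nabla\varphi\big(|e|^2\xi-(e\cdot\xi)e\big)$$

vanishes on an open subset of $\mathbb R^{2p}$, and so everywhere. Then $\varphi$ is constant on spheres, and $k$ is elliptical. ∎

Choose a good $e$ with corresponding $a$ and $y^*$, and put $b=\phi_a(y^*)\in(-1,1)$. For $\eta>0$ let

$$f(x)\propto\exp\{-|a\cdot x|+b\,a\cdot x-\eta|x|\}.$$

This density is log-concave with unique mode $0$. By (2.2),

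$$\gamma^{-2}(T_\gamma z-z)=ba-W(a,a\cdot z/\gamma)+R(z),\qquad\sup|R|\le C(\eta+\gamma).\tag{5.1}$$

There are $\rho>0$ and $c\in(0,1)$ such that

$$-e\cdot W(a,y)\ge2c\ \text{ if }|y-y^*|\le2\rho,\qquad|b-\phi_a(y)|\ge2c\ \text{ if }|y-y^*|\ge\rho .\tag{5.2}$$

Take $\eta$ and $\gamma_0\le\rho/3$ so small that $\sup|R|\le c/2$. The rest of the argument uses only $|R|\le c$.

Claim (i) follows from (5.2). Along a path, $y_t=a\cdot z_t/\gamma$ satisfies

$$y_{t+1}-y_t=\gamma\{b-\phi_a(y_t)+a\cdot R(z_t)\}.$$

Each increment is at most $3\gamma\le\rho$ in size. If $|y_t-y^*|\ge\rho$, it is directed towards $y^*$ and has size at least $c\gamma$. Thus $|y_t-y^*|\le2\rho$ for all large $t$, and (ii) follows from (5.1) and (5.2).

Finally, convolve $f$ with the $N(0,\sigma^2I)$ density. The result is log-concave and real analytic, so it has a unique mode. Since $\log f$ is Lipschitz, it changes uniformly by $O(\sigma)$. Hence $R$ changes by $O(\sigma/\gamma)$, and $|R|\le c$ still holds for small $\sigma$.

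### 5.3. *Proof of Theorem* 3.1

We need a standard uniform bound.

**LEMMA 5.2.** *Let $f$ be locally bounded, $\mathcal C$ compact, $\gamma$ bounded and $n\gamma^p/\log n\to\infty$. Let $g$ be $k$, a coordinate of $uk(u)$, or a Lipschitz function with bounded support. Then*

$$\sup_{z\in\mathcal C}\Big|\frac1{n\gamma^p}\sum_i g\Big(\frac{X_i-z}\gamma\Big)-\int g(u)f(z+\gamma u)\,du\Big|=O_p\Big(\sqrt{\frac{\log n}{n\gamma^p}}\Big).\tag{5.3}$$

*Proof.* For $r\le1$, the $r$-neighborhood of the boundary of a convex subset of a fixed ball has volume at most $Cr$. Write $k$ as the integral of the indicators of its level sets. It follows in each case that the oscillation of $g$ over the ball of radius $r$ about $u$ has integral at most $Cr$ in $u$.

Cover $\mathcal C$ by polynomially many cells of diameter $\gamma/n$. On each cell replace the summand by its supremum and its infimum. This changes the normalized mean by $O(1/n)$. The new summands are bounded and have variance $O(\gamma^p)$, so Bernstein's inequality and a union bound give (5.3). ∎

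In particular, if $f$ is also positive and continuous,

$$\sup_{z\in\mathcal C}|\hat Tz-T_\gamma z|=O_p\Big(\gamma\sqrt{\log n/(n\gamma^p)}\Big).\tag{5.4}$$

Under (A2) this is $o_p(\gamma^2)$.

Suppose that (a) fails. With probability tending to one, $\hat T$ satisfies (5.1) on $\mathcal C$ with $|R|\le c$. All steps from $\mathcal C$ then have length at least $c\gamma^2$. A path remaining in $\mathcal C$ would satisfy (ii) of Theorem 2.1, which is impossible. This proves the last assertion, and (b) fails.

Now assume (a), so that $k(u)=k_0(|u|^2)$ with $k_0$ nonincreasing. Put $\psi(u)=\frac12\int_{|u|^2}^\infty k_0$. Then $\nabla\psi=-uk(u)$ almost everywhere and $\int\psi=1$. Define

$$\hat f(z)=\frac1{n\gamma^p}\sum_i\psi\Big(\frac{X_i-z}\gamma\Big),\qquad f_\gamma(z)=\int\psi(u)f(z+\gamma u)\,du .$$

Write $u_i=(X_i-z)/\gamma$ and $h=(\hat Tz-z)/\gamma$. Since $\psi$ is convex in $|u|^2$, we have the classical ascent inequality [6, 7]

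$$n\gamma^p\{\hat f(\hat Tz)-\hat f(z)\}\ge\tfrac12\sum_ik(u_i)\big(|u_i|^2-|u_i-h|^2\big)=\tfrac12|h|^2\sum_ik(u_i).\tag{5.5}$$

Let $f(\hat z_0)=4c_0$, and choose $r$ with $f\le c_0$ on $\{|x|\ge r-2\}$. With probability tending to one, $f_\gamma(\hat z_0)\ge3c_0$ and $|\hat f-f_\gamma|\le c_0/2$ on $\{|z|\le r\}$. Steps have length $O(\gamma)$. By (5.5) and induction, the whole path then satisfies $f_\gamma(\hat z_t)\ge2c_0$ and $|\hat z_t|\le r-1$.

As $\hat f$ is bounded, (5.5) also shows that $\sum_iu_ik(u_i)\to0$ along the path. Since $\nabla f_\gamma(z)=\gamma^{-1}E[Uf(z+\gamma U)]$, Lemma 5.2 and (A2) give

$$\limsup_{t\to\infty}|\nabla f_\gamma(\hat z_t)|=o_p(1).\tag{5.6}$$

Fix $\varepsilon>0$, and let $f_1<\max f$ be the supremum of $f$ over $\{\operatorname{dist}(\cdot,\mathcal M)\ge\varepsilon/2\}$. By log-concavity there is an interior point $x_0$ of the support with $f(x_0)>f_1$. So $f\ge e^\lambda f_1$ near $x_0$, for some $\lambda>0$. Let $\operatorname{dist}(z,\mathcal M)\ge\varepsilon$, let $\gamma$ be small, and let $u$ lie in the support of $\psi$. For $0<s<1$,

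$$f\big(z+\gamma u+s(x_0-z)\big)\ge f(z+\gamma u)^{1-s}f(x_0+\gamma u)^s\ge e^{\lambda s}f(z+\gamma u).$$

Integrating against $\psi$ and letting $s\to0$ gives $(x_0-z)\cdot\nabla f_\gamma(z)\ge\lambda f_\gamma(z)$. Thus $|\nabla f_\gamma|$ is bounded below, uniformly in $n$, at path points at distance at least $\varepsilon$ from $\mathcal M$. With (5.6), this proves (b).

### 5.4. *Proof of Theorem* 3.2

Parametrize $\Gamma$ by arc length $s$, with unit tangent $e(s)$. Choose points $s_1,\dots,s_N$ so closely spaced that $\log f_0\circ\Gamma$ oscillates by less than $\varepsilon/10$ between neighbors. By Lemma 5.1, after an arbitrarily small rotation of $\Gamma$ all $e(s_i)$ are good.

Choose a smooth unit normal field $a(s)$ and a smooth function $y^*(s)$ with $|y^*(s)|<h_{a(s)}$, such that

$$v(s)=-e(s)\cdot W(a(s),y^*(s))$$

is positive at every $s_i$. For $p\ge3$ this is possible because the unit normal vectors at a point form a connected set. For $p=2$ either choice of normal will do, by the oddness of $W$. Put $b(s)=\phi_{a(s)}(y^*(s))$.

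Take short arcs about the $s_i$ on which $v>0$. There is a smooth periodic sawtooth function $\ell_0$, within $\varepsilon/4$ of $\log f_0\circ\Gamma$, such that $\ell_0'\ge2c_0>0$ outside compact subsets of the interiors of these arcs. Since $|v|\le1$, we can choose a smooth $M>0$, small off the arcs and large where $\ell_0'<2c_0$, with

$$\ell_0'+Mv\ge c_0\quad\text{everywhere}.\tag{5.7}$$

Near $\Gamma$ write $x=\Gamma(s)+d\,a(s)+x'$, with $x'$ orthogonal to $e(s)$ and $a(s)$. Let $\Theta_r=\{|d|\le r,\ |x'|\le r\}$ and $\Lambda=2\max M+1$. On $\Theta_{2r}$ set

$$\log f=\ell_0(s)-M(s)\{|d|-b(s)d\}-\Lambda|x'|^2/(2r).$$

Join this expression to $\log f_0$ by a smooth cutoff in $\Theta_{3r}$, and normalize. For small $r$, $\sup|\log(f/f_0)|\le\varepsilon$.

On $\Theta_{2r}$ we have $\nabla s=e+O(r)$, $\nabla d=a+O(r)$ and $\nabla|x'|^2=2x'+O(r^2)$. Put $y=d/\gamma$. By (2.3) and (5.4), uniformly on $\Theta_r$,

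$$\gamma^{-2}(\hat Tz-z)=\ell_0'e+M\{ba-W(a,y)\}-\Lambda x'/r+O(r)+o_p(1).$$

In one step, therefore, the coordinates change by

$$\begin{aligned}\Delta s&=\gamma^2\{\ell_0'-Me\cdot W(a,y)+O(r)+o_p(1)\},\\ \Delta(y-y^*(s))&=\gamma\{M(b-\phi_a(y))+O(r)+o_p(1)\},\\ \Delta|x'|^2&\le\gamma^2\{-2\Lambda|x'|^2/r+2M|x'|+O(r^2)+o_p(1)\}.\end{aligned}$$

By (5.7), there is $\rho>0$ such that $\ell_0'-Me\cdot W(a,y)\ge c_0/2$ for $|y-y^*(s)|\le2\rho$. For $|y-y^*(s)|\ge\rho$, the quantity $M|b-\phi_a(y)|$ is bounded below.

Now fix $r$ small. With probability tending to one, $|x'|$ decreases when $|x'|\ge r/2$, and $|d|$ decreases when $|d|\ge r/2$. So $\Theta=\Theta_r$ is invariant. As in Section 5.2, every path in $\Theta$ eventually satisfies $|y-y^*(s)|\le2\rho$. From then on $s$ increases by at least $c_0\gamma^2/4$ at each step.

### 5.5. *The Local Sample Mean Near a Fixed Point*

This subsection prepares the proofs for Section 4. We show that the data near the boundary of the window imitate any suitable vector field with probability bounded away from zero.

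Let $\|\cdot\|$ be the norm with unit ball $K$, and $\nu$ its gradient. Define a measure $\sigma$ on $\partial K$ by $|K|^{-1}dx=s^{p-1}ds\,\sigma(d\theta)$, where $x=s\theta$. For bounded $g$ on $\partial K$ put

$$J(g)=\int g(\theta)\,\theta\,\nu(\theta)^T\sigma(d\theta).$$

For continuously differentiable $g$, the divergence theorem gives

$$E[U\nabla g(U)^T]=J(g)-Eg(U)\,I.\tag{5.8}$$

In particular $J(1)=I$.

**LEMMA 5.3.** *Let $K$ not be an ellipsoid.*

(a) *The range of $J$ contains all symmetric matrices and a skew-symmetric matrix $B\ne0$.*

(b) *There is a bounded $g^*\ge0$ such that $J(g^*)$ has no eigenvalue in $[1,\infty)$ and $|\det(J(g^*)-I)|>2$.*

*Proof.* (a) Suppose that $\operatorname{tr}(\Omega J(g))=0$ for all $g$. Then $\nu(x)\cdot\Omega x=0$ almost everywhere, so the maps $e^{t\Omega}$ preserve the norm and the law of $U$. Since $EUU^T=I$, the matrix $\Omega$ is skew-symmetric. Hence the range contains all symmetric matrices. If it contained nothing else, every skew-symmetric $\Omega$ would qualify, and $K$ would be a ball.

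(b) The parallelogram law involves only two vectors, so some central planar section of $K$ is not an ellipse. Apply (a) in that plane to get a function whose matrix has nonreal eigenvalues $\lambda,\bar\lambda$. Adding a constant makes the function nonnegative, and scaling it makes $|\lambda-1|^2>2$.

These properties of the eigenvalues persist when the integral is approximated by a finite sum $\sum\mu_j\theta_j\nu_j^T$ with $\mu_j\ge0$. By the Hahn–Banach theorem, extend each $\nu_j$ to a subgradient of the norm of $\mathbb R^p$ at $\theta_j$. The resulting matrix has eigenvalues $\lambda,\bar\lambda,0,\dots,0$, so it has both required properties.

Every subgradient of a norm is a convex combination of limits of gradients, and the gradient is continuous where it exists [15, Theorems 25.5 and 25.6]. So this matrix is a limit of matrices $J(g)$ with $g\ge0$. Both properties are open, and (b) follows. ∎

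We treat two cases together.

*Case S* is the setting of (A3), with $\beta=\gamma^2$. The fields $\gamma^{-2}(T_\gamma z-z)$ converge to $\nabla\log f$ in $C^1$ on compact sets. So $T_\gamma$ has fixed points $z_n^*\to z^*$.

*Case F* is the setting of Theorem 4.2, with $\beta=1$, $z_n^*=z^*$ and $D=T_\gamma'(z^*)-I$.

Put $Y_i=(X_i-z_n^*)/\gamma$, $m=n\gamma^pEf(z_n^*+\gamma U)$ and $\kappa=(m\beta^2)^{-1/2}$, so that $\kappa\to0$. The $Y_i$ have density $(m/n)q_n$, where $q_n$ converges locally uniformly to a positive continuous $q$. In Case S, $q\equiv1$. In Case F, $q_n=q$, and $D=J(q)-I$ by (5.8).

In the coordinate $y=(z-z_n^*)/\gamma$, a step of the algorithm is $G(y)/N(y)$, where

$$G(y)=\sum_i(Y_i-y)k(Y_i-y),\qquad N(y)=\sum_ik(Y_i-y).$$

We have $EG(0)=0$. The Jacobian of $EG(y)/(m\beta)$ tends to $D$ as $n\to\infty$ and $y\to0$.

Given a small $\eta>0$, choose $\rho>0$ such that for $|y|\le\rho$ and large $n$, this Jacobian is within $\eta/4$ of $D$, $|EN(y)/m-1|\le\eta/2$, and $K/2\subset y+K$. For $L\ge1$ and $|\zeta|\le\rho$, put $\delta=L\kappa^2$ and

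$$F_\zeta(w)=\frac\beta L\,G(\zeta+\delta w),\qquad\Delta_\zeta(w)=F_\zeta(w)-F_\zeta(0),\qquad\text{for }|\zeta+\delta w|\le\rho .$$

A *plan* is a Lipschitz path $(g_s)_{s\in\mathbb R}$ in a finite-dimensional space of bounded functions on $\partial K$, constant for $s\le0$ and zero for $s\ge1$, such that every matrix $A(s)=D+J(g_s)$ is invertible. In Case F we also require $g_s\ge-q$. For a plan and $\varepsilon>0$, let $\mathcal E_\zeta$ be the event that

$$|\Delta_\zeta(w)-A(\varepsilon\log|w|)\,w|\le\eta(1+|w|)\quad\text{for all }w\text{ in the domain}.\tag{5.9}$$

**LEMMA 5.4.** (a) *For the zero plan and large $n$, $P(\mathcal E_\zeta^c)\le CL^{-1/2}$ uniformly in $L$ and $\zeta$.*

(b) *For any plan and any $\eta$, if $\varepsilon$ is small enough and $L$ large enough, then*

$$\liminf_{n\to\infty}\ \inf_{|\zeta|\le\kappa}P(\mathcal E_\zeta)>0 .$$

*Proof.* Suppose only that the $Y_i$ are independent with a common density that is at most $Cm/n$ on a large ball. Let $r\le2\rho$, and consider the summands of $G(\zeta+h)-G(\zeta)$ for $|h|\le r$. This class has an envelope of $L^2$ norm at most $C(mr/n)^{1/2}$. Cells of diameter $t^2r$ give $Ct^{-2p}$ brackets of $L^2$ size $Ct(mr/n)^{1/2}$.

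The expected supremum of an empirical process is at most a constant times its bracketing entropy integral up to the norm of the envelope [16, Corollary 19.35]. With $Z=G-EG$, this gives

$$E\sup_{|h|\le r}|Z(\zeta+h)-Z(\zeta)|\le C(mr)^{1/2}.$$

Applying this with $r=\min(2^j\delta,2\rho)$ for $j\ge0$, we obtain

$$E\sup_w\frac{|\Delta_\zeta(w)-E\Delta_\zeta(w)|}{1+|w|}\le C\sum_{j\ge0}2^{-j}\,\frac\beta L\,(2^jm\delta)^{1/2}\le CL^{-1/2}.\tag{5.10}$$

Since $|E\Delta_\zeta(w)-Dw|\le\eta|w|/4$, part (a) follows.

For (b) we change the measure. Fix $\varepsilon$ and $L$, and define

$$\lambda(x)=\beta\,g_{\varepsilon\log|t|}(\theta)/q(\theta)\qquad\text{at }x=\zeta+(1+\delta t)\theta,\quad\theta\in\partial K .$$

This function vanishes for $|t|\ge e^{1/\varepsilon}$, and $1+\lambda\ge0$ for large $n$. We have $E\lambda(Y_1)=O(L/(n\beta))\to0$ and $E\lambda(Y_1)^2\le C_\varepsilon L/n$.

Let $\tilde P$ be the law obtained by multiplying the density of each $Y_i$ by $(1+\lambda)/(1+E\lambda)$. Then $E(d\tilde P/dP)^2\le e^{C_\varepsilon L}$, and by the Cauchy–Schwarz inequality,

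$$P(\mathcal E_\zeta)\ge e^{-C_\varepsilon L}\tilde P(\mathcal E_\zeta)^2.\tag{5.11}$$

Write $\theta_t=(1+\delta t)\theta$. Because $m\beta^2\delta=L$, polar coordinates give $(1+E\lambda)\tilde E\Delta_\zeta=E\Delta_\zeta+\Phi_n$, where

$$\Phi_n(w)=\iint\big[(\theta_t-\delta w)1\{\|\theta_t-\delta w\|\le1\}-\theta_t1\{t\le0\}\big]\,g_{\varepsilon\log|t|}(\theta)\,(1+o(1))\,dt\,\sigma(d\theta).$$

For almost all $\theta$, we have $\|\theta_t-\delta w\|=1+\delta(t-\nu(\theta)\cdot w)+o(\delta)$. By dominated convergence, $\Phi_n$ converges uniformly on bounded sets to

$$\Phi(w)=\int\theta\int_0^{\nu(\theta)\cdot w}g_{\varepsilon\log|t|}(\theta)\,dt\,\sigma(d\theta).$$

The $\Phi_n$ and $\Phi$ are uniformly bounded, so $\sup_w|\Phi_n-\Phi|/(1+|w|)\to0$. The Lipschitz property of the plan gives

$$|\Phi(w)-J(g_{\varepsilon\log|w|})w|\le C\varepsilon\int_{|t|\le C|w|}\Big|\log\frac{|t|}{|w|}\Big|\,dt\le C\varepsilon|w| .$$

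For small $\varepsilon$ and large $n$, therefore, $\tilde E\Delta_\zeta$ satisfies (5.9) with $\eta/2$ in place of $\eta$. The bound (5.10) holds under $\tilde P$, with a constant independent of $\varepsilon$ and $L$. So $\tilde P(\mathcal E_\zeta)\ge1/2$ for large $L$, and (5.11) proves (b). ∎

Let $\mathcal F$ be generated by the set of indices with $Y_i\in K/2$, together with the positions of all other $Y_i$. Let $N_0$ be the number of these indices. The functions $N(y)$, $|y|\le\rho$, and $\Delta_\zeta$ are $\mathcal F$-measurable. Let $\mathcal N\in\mathcal F$ be the event that $c\le N_0/m\le C$ and $\sup_{|y|\le\rho}|N(y)/m-1|\le\eta$. For suitable constants, $P(\mathcal N)\to1$ by Chebyshev's inequality and Lemma 5.2.

Given $\mathcal F$, the vector $|K|G(\zeta)$ is a constant plus a sum of $N_0$ independent vectors with density proportional to $q_n$ on $K/2$. Standardized sums of i.i.d. vectors with a bounded density and finite variance have densities converging uniformly to the normal density [3, Theorem 19.1]. The Fourier proof applies unchanged to our array, since its densities have a fixed compact support and converge uniformly. Hence, on $\mathcal N$ and for large $n$, the conditional density $\pi_\zeta$ of $G(\zeta)$ satisfies, for each fixed $H$,

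$$\pi_\zeta\le Cm^{-p/2},\qquad\pi_\zeta(x)\ge c_Hm^{-p/2}\quad\text{if }|x-E(G(\zeta)\mid\mathcal F)|\le H\sqrt m.\tag{5.12}$$

The next lemma is a counting argument of Kac–Rice type. Write $c_A>0$ for the least singular value of the matrices $A(s)$.

**LEMMA 5.5.** *In the setting of Lemma 5.4(b), let $\eta\le c_A/2$. Let $S_\zeta$ be a subset of the unit ball, depending measurably on $\Delta_\zeta$, whose volume is at least $c$ on $\mathcal E_\zeta\cap\mathcal N$. With probability bounded away from zero as $n\to\infty$, there is $|\zeta|\le\kappa$ such that $\mathcal E_\zeta\cap\mathcal N$ occurs and $F_\zeta(0)\in S_\zeta$.*

*Proof.* For $|\zeta|\le\kappa$ we have $E|G(\zeta)|^2\le Cm$. By Lemma 5.4(b), for a large $H$ the event

$$\mathcal E_\zeta\cap\mathcal N\cap\{|E(G(\zeta)\mid\mathcal F)|\le H\sqrt m/2\}$$

has probability bounded below. The set $(L/\beta)S_\zeta$ lies within $L/\beta=o(\sqrt m)$ of the origin. So by (5.12), each $\zeta$ has the required property with probability at least $c(L/\beta)^pm^{-p/2}=c(L\kappa)^p$. The set of such $\zeta$ thus has expected volume at least $c\kappa^p(L\kappa)^p=c\delta^p$.

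If $\zeta$ and $\zeta+\delta w$ both belong to this set, then $|\Delta_\zeta(w)|\le2$, and (5.9) gives $|w|\le C$. The volume is therefore never more than $C\delta^p$. So the set is nonempty with probability bounded below. ∎

### 5.6. *Proof of Theorem* 4.1

We are in Case S. If $p\ge3$ and (A4) holds, let $e$ be the unit eigenvector in (A4).

We use the following identity twice. Let $Q$ be an orthogonal projection commuting with a matrix $A$, and put $h(w)=|Qw|^2/|w|^2$. Then

$$\nabla h(w)\cdot Aw=2h(1-h)(\alpha_1-\alpha_2),\tag{5.13}$$

where $\alpha_1$ and $\alpha_2$ are the Rayleigh quotients of $A$ at $Qw$ and $(I-Q)w$.

*Approach to the mode.* By (5.4) and (A3), $\hat T-T_\gamma=o_p(\gamma^3)$ uniformly on compact sets. By Gronwall's inequality, the sample path follows the flow line for any fixed time. So it reaches an arbitrarily small fixed ball about $z^*$.

In that ball, as long as $|y|\ge\rho/4$, a step in $y$ equals $\gamma^2Dy$ up to an error of at most $\eta\gamma^2|y|$. For small $\eta$, $|y|$ decreases geometrically. With probability tending to one, the path therefore reaches $\{\rho/4\le|y|\le\rho/2\}$, and all earlier steps in $z$ have length at least $c\gamma^3$.

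If $p\ge3$ and (A4) holds, the path enters the small ball inside the cone $\{(e\cdot y)^2\ge\frac34|y|^2\}$. By (5.13) with $Q=ee^T$, it stays in this cone during the approach.

From then on we use the coordinate $w=(y-\zeta)/\delta$, for a suitable $\zeta=o(1)$. On $\mathcal N$ the iteration reads

$$w\mapsto w+\beta\,(m/N)\,F_\zeta(w),\qquad\text{with}\quad|\hat Tz-z|\asymp\frac{L\,|F_\zeta(w)|}{n\gamma^{p+1}}.\tag{5.14}$$

*Part (a).* Use the zero plan, and let $L$ run through powers of two. Call a point $\zeta$ of the grid $c_1L\kappa^2\mathbb Z^p$ *small at level $L$* if $|G(\zeta)|\le L/\beta$, that is, if $|F_\zeta(0)|\le1$.

Suppose that $\zeta$ is small and $\mathcal E_\zeta$ occurs at level $L$. If $c_1$ and $\eta$ are small enough, (5.9) shows that the grid point of level $L/2$ nearest to $\zeta-\delta D^{-1}F_\zeta(0)$ is small at level $L/2$.

Let $L_1$ be the power of two in $[H/\kappa,2H/\kappa)$. The origin is small at level $L_1$ with probability at least $1-C/H^2$. Starting there, the descent through the levels stays within $CH\kappa$ of the origin. This region contains at most $C\{H/(L\kappa)\}^p$ grid points of level $L\le L_1$.

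By (5.12) and Lemma 5.4(a), the probability that a given grid point is small while $\mathcal E_\zeta^c\cap\mathcal N$ occurs is at most $C(L\kappa)^pL^{-1/2}$. Sum over the grid points and over all levels down to a fixed $L$. Except with probability

$$C/H^2+CH^pL^{-1/2}+o(1),$$

we obtain a point $\zeta=O(H\kappa)$ that is small at level $L$ and for which $\mathcal E_\zeta\cap\mathcal N$ occurs.

Then $|F_\zeta(w)-Dw|\le1+\eta(1+|w|)$. Since $D$ is negative definite and $\beta\to0$, the iteration (5.14) decreases $|w|$ geometrically while $|w|$ exceeds a constant $C_1$. Afterwards it keeps $|w|\le2C_1$. So all late steps are at most $CL/(n\gamma^{p+1})$. Taking first $H$ and then $L$ large proves (a).

*Part (b).* Let $B$ be as in Lemma 5.3(a), let $\Pi$ be the orthogonal projection onto its range, and let $e'$ be a unit vector in that range. If $p=2$, then $\Pi=I$ and we put $e=e'$.

Let $e_s$ be a Lipschitz path of unit vectors, equal to $e$ for $s\ge4/5$ and to $e'$ for $s\le3/5$. Set $A(s)=-2I+e_se_s^T$ on $[3/5,4/5]$. Elsewhere on $[0,1]$, interpolate linearly, using the values

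$$A(1)=D,\qquad A(\tfrac25)=-3I+\Pi+e'e'^T,\qquad A(\tfrac15)=-3I+\Pi+B,\qquad A(0)=-3I+4\Pi+B .$$

For $s\ge1/5$ the symmetric part of $A(s)$ is negative definite. For $s\le1/5$ the matrix is invertible, because $B$ is skew-symmetric and invertible on its range. By Lemma 5.3(a), this path comes from a plan.

If $p\ge3$, put $Q(s)=e_se_s^T$ for $s>2/5$ and $Q(s)=\Pi$ for $s\le2/5$. If $p=2$, put $Q\equiv I$. In both cases $Q(s)$ commutes with $A(s)$. Whenever $Q(s)\ne I$, the difference $\alpha_1-\alpha_2$ in (5.13) is bounded below by a positive constant.

Apply Lemma 5.5 with $S_\zeta=\{|v|\le\eta\}$. With probability bounded below, the approach to the mode succeeds and there is $|\zeta|\le\kappa$ such that

$$|F_\zeta(w)-A(\varepsilon\log|w|)w|\le6\eta|w|\qquad\text{for }|w|\ge1/2.\tag{5.15}$$

We show that on this event the path never enters $\{|w|<1/2\}$, provided that $\eta$ and $\varepsilon$ are small and $n$ is large.

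Put $s=\varepsilon\log|w|$ and $h=|Q(s)w|^2/|w|^2$. At the end of the approach, $s\ge1$ and $h\ge3/4-o(1)$. Each step changes $\log|w|$ by $O(\beta)$, and decreases it while $s\ge1/5$. So the path stays in the domain of $F_\zeta$, and crosses $s=2/5$ only inwards. The change of projection at that crossing can only increase $h$.

Apart from that change, (5.13)–(5.15) show that a step alters $h$ by

$$\beta(m/N)\{2h(1-h)(\alpha_1-\alpha_2)+O(\eta+\varepsilon+\beta)\}.$$

This is $O(\beta)$ in general, and it is positive for $1/2\le h\le3/5$. Hence $h\ge1/2$ persists as long as $|w|\ge1/2$.

Whenever the path enters $\{|w|\le1\}$, it therefore has $|\Pi w|\ge(1-O(\beta))/\sqrt2>1/2$. In that ball $\Pi w\cdot A(0)w=|\Pi w|^2$, so by (5.15), $|\Pi w|$ increases as long as it is at least $1/2$. Thus $|w|\ge1/2$ at all times.

Now (5.15) gives $|F_\zeta(w)|\ge c_A/4$ along the path. By (5.14), all these steps have length at least $cL/(n\gamma^{p+1})$, with $c$ independent of $L$. The earlier steps have length at least $c\gamma^3$, which is of larger order. Taking $L$ large proves (b).

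### 5.7. *Proof of Theorem* 4.2

We are in Case F. As $s$ decreases from $1$ to $0$, let $g_s$ move linearly from $0$ to $-q$, and then to $g^*-q$, with $g^*$ from Lemma 5.3(b). Each $A(s)$ has the form $tJ(q)-I$ or $tJ(g^*)-I$ with $0\le t\le1$. Neither $J(q)=T_\gamma'(z^*)$ nor $J(g^*)$ has an eigenvalue in $[1,\infty)$, so this is a plan. Also $|\det A(0)|>2$.

Let $r=\min(1,c_A/4)$, let $V(r)$ be the volume of a ball of radius $r$, and take $\eta$ much smaller than $r$. On $\mathcal E_\zeta$, the inequality $|\Delta_\zeta(w)|\le r$ forces $|w|\le1$, and then $|A(0)w|\le r+2\eta$. The set of such $w$ has volume at most $V(r+2\eta)/2$.

The domain of $\Delta_\zeta$ splits into finitely many measurable pieces, on each of which the set of observations in the window is fixed. On each piece $\Delta_\zeta$ is affine, with linear part $-(N/m)I$. So on $\mathcal E_\zeta\cap\mathcal N$, the range of $\Delta_\zeta$ meets the ball of radius $r$ in a set of volume at most

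$$\tfrac12(1+\eta)^pV(r+2\eta)\le\tfrac34V(r).$$

Apply Lemma 5.5 with

$$S_\zeta=\{v:\ |v|\le r,\ -v\text{ is not in the range of }\Delta_\zeta\}.$$

If $F_\zeta(0)\in S_\zeta$, then $F_\zeta$ has no zero. So with probability bounded below, $G$ has no zero in $\{|y|\le\rho\}$. On the rest of $\mathcal C$, $|T_\gamma z-z|$ is bounded below, and (5.4) excludes fixed points of $\hat T$ with probability tending to one.

### 5.8. *Proof of Corollary* 4.2

Use affine coordinates in which $f$ is standard normal. Then $T_\gamma0=0$ by symmetry, and differentiating (2.1) gives

$$T_\gamma'(z)=I-\operatorname{Cov}(X_1\mid X_1\in z+\gamma K).$$

The covariance matrix is positive definite. It is at most $I$, since by the Brascamp–Lieb inequality [5], conditioning a standard normal vector on a convex set cannot increase the variance of a linear functional.

Hence $T_\gamma$ is a strict contraction of every closed ball $\mathcal C$ centered at $0$, and the hypotheses of Theorem 4.2 hold. Choose $\mathcal C$ to contain the starting points. By (5.4), $\hat T$ maps $\mathcal C$ into itself and has no empty window there, with probability tending to one. By Theorem 4.2, with probability bounded below it also has no fixed point in $\mathcal C$. Since $\hat T$ takes only finitely many values on $\mathcal C$, every path from $\mathcal C$ then ends in a cycle of length at least two.

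## REFERENCES

1. E. Arias-Castro, D. Mason, and B. Pelletier, On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm, *J. Mach. Learn. Res.* **17** (2016), paper 43, and errata.
2. E. Arias-Castro and W. Qiao, Clustering by hill-climbing: Consistency results, arXiv:2202.09023, 2022.
3. R. N. Bhattacharya and R. Ranga Rao, "Normal Approximation and Asymptotic Expansions," Wiley, New York, 1976.
4. G. R. Bradski, Computer vision face tracking for use in a perceptual user interface, *Intel Technology J.* **Q2** (1998).
5. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22** (1976), 366–389.
6. Y. Cheng, Mean shift, mode seeking, and clustering, *IEEE Trans. Pattern Anal. Mach. Intell.* **17** (1995), 790–799.
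7. D. Comaniciu and P. Meer, Mean shift: A robust approach toward feature space analysis, *IEEE Trans. Pattern Anal. Mach. Intell.* **24** (2002), 603–619.
8. M. L. Eaton, A characterization of spherical distributions, *J. Multivariate Anal.* **20** (1986), 272–276.
9. A. F. Filippov, "Differential Equations with Discontinuous Righthand Sides," Kluwer, Dordrecht, 1988.
10. K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, *IEEE Trans. Inform. Theory* **21** (1975), 32–40.
11. C. Fwu, R. A. Tapia, and J. R. Thompson, The nonparametric estimation of probability densities in ballistics research, *in* "Proceedings of the 26th Conference of the Design of Experiments in Army Research Development and Testing," pp. 309–326, 1981.
12. K. Huang, X. Fu, and N. D. Sidiropoulos, On convergence of Epanechnikov mean shift, arXiv:1711.07441, 2017.
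13. H.-G. Müller and X. Yan, On local moments, *J. Multivariate Anal.* **76** (2001), 90–109.
14. S. Razakarivony and A. Barrau, Generalized mean shift with triangular kernel profile, arXiv:2001.02165, 2020.
15. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, 1970.
16. A. W. van der Vaart, "Asymptotic Statistics," Cambridge Univ. Press, Cambridge, 1998.
17. R. Yamasaki and T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463, 2023.
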